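\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\iu}{\mathbf{i}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\coord}{\mathbf{e}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\GOE}{\mathsf{GOE}(n)}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\eqd}{\stackrel{\mathrm{(d)}}{=}}

\title{Spectral Graph Matching in the Gaussian Model:\\ A Short Proof by Random Signs}
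\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fan, Mao, Wu and Xu proved that their spectral algorithm GRAMPA exactly recovers the vertex correspondence between two correlated Gaussian Wigner matrices of size $n$ at noise level $\sigma=O(1/\log n)$. We give a short proof of their theorem in its full range of parameters. After both matrices are conjugated by the same random signs, every entry of the similarity matrix is, up to sign, a quadratic form in independent Rademacher variables. The trace and the norms of this form obey elementary deterministic bounds, and the Hanson--Wright inequality finishes the argument. Apart from the norm of a GOE matrix, the only spectral estimate needed is a constant bound on the diagonal of the resolvent, which we prove directly.

The proof needs no lower bound on the regularization parameter. One further lemma extends the guarantee for the same algorithm to $\sigma=O(1/\sqrt{\log n})$.
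\end{abstract}

\tableofcontents

\section{Introduction}

In graph matching one observes two graphs on $n$ vertices, with weighted adjacency matrices $A$ and $B$, and looks for a relabeling of the second that makes it resemble the first. The natural objective, $\sum_{i,j}A_{ij}B_{\pi(i),\pi(j)}$, is NP-hard to maximize over permutations $\pi$. Much of the theory therefore concerns efficient algorithms for random instances with a planted permutation.

\subsection{Spectral matching of random weighted graphs}

In the Gaussian Wigner model of Ding, Ma, Wu and Xu \cite{DMWX18}, $A$ is a symmetric Gaussian matrix, and $B$ is obtained by adding Gaussian noise of relative size $\sigma$ and relabeling by an unknown permutation $\pi^*$. Let $(\lambda_i,u_i)$ and $(\mu_j,v_j)$ be the eigenvalues and orthonormal eigenvectors of $A$ and $B$. Given $\eta>0$, the GRAMPA algorithm of Fan, Mao, Wu and Xu \cite{FMWX19a} computes the similarity matrix
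\begin{equation}\label{eq:X}
\hX=\hX(A,B)=\sum_{i,j=1}^n\frac{u_iu_i^\top\bJ v_jv_j^\top}{(\lambda_i-\mu_j)^2+\eta^2},
\end{equation}
where $\bJ$ is the all-ones matrix. It returns a permutation $\hat\pi$ maximizing $\sum_k\hX_{k,\pi(k)}$. Only spectral projections enter \eqref{eq:X}, so the choice of eigenvectors is immaterial. The main result of \cite{FMWX19a} is the following.

\begin{theorem*}[Informal statement]
In the Gaussian Wigner model, GRAMPA with a suitable $\eta$ returns $\pi^*$ with high probability whenever $\sigma$ is at most a small constant times $1/\log n$.
\end{theorem*}

Our purpose is to prove this theorem simply. The starting point is that the law of the correctly aligned pair $(A,B)$ is unchanged under conjugation by a diagonal matrix of signs $s$. In \eqref{eq:X}, this conjugation replaces $\bJ$ by $ss^\top$ and changes the signs of some off-diagonal entries. For random signs $\E[ss^\top]=\bI$, and with $\bI$ in place of $\bJ$ the sum \eqref{eq:X} is close to $\eta^{-2}\bI$ whenever $\|A-B\|\ll\eta$. What remains is to control the fluctuation due to $s$, with $A$ and $B$ held fixed.

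\subsection{Connections to earlier work}

\paragraph{The original proof.}
The argument in \cite{FMWX19a} uses twelve lemmas and has two parts. The first treats $\hX(A,A)$. It approximates three dependent random vectors, namely $\coord_1$, $\coord_2$ and $\bone$ in the eigenbasis of $A$, by Gaussian vectors, and it invokes a rate of convergence to the semicircle law. The second part bounds $\hX(A,B)-\hX(A,A)$, using resolvents of $n^2\times n^2$ Kronecker sums and concentration of quartic polynomials.

We keep one central idea from the first part: an entry of $\hX$ is a quadratic form to which the Hanson--Wright inequality should be applied. When $B=A$, our matrix $M^{12}$ in \eqref{eq:M} is, up to scaling and a change of basis, the matrix $K$ of \cite[Section 3.1]{FMWX19a}, where norm bounds of the same orders are obtained. The difference is that random signs supply a vector with independent coordinates that is exactly independent of both $A$ and $B$. This removes the Gaussian approximations, and the whole second part is replaced by the estimate \eqref{eq:duhamel}.

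\paragraph{Other analyses.}
The companion paper \cite{FMWX19b} treats general Wigner matrices through contour integrals, Schur complements and local laws. For sub-Gaussian entries it requires $\sigma\lesssim(\log n)^{-2}$. Araya and Tyagi \cite[Section 3.3]{AT23} give a short proof that GRAMPA with greedy rounding succeeds when $\sigma=0$. They use an integral representation to show that $\hX$ is positive definite; their result does not cover noise or diagonal dominance. Massouli\'e, Varma, Vassaux and Waldspurger \cite{MVVW26}, in a study of unregularized relaxations, prove entrywise bounds for an analogue of $\hX(A,A)$ with a sharp spectral cutoff of relative width of order $(\log n)^{-4}$. They list $\sigma=O(1/\log n)$ as the known guarantee for GRAMPA, and to our knowledge the wider range in Theorem~\ref{thm:sqrt} is new. Other polynomial-time algorithms are known to tolerate constant noise \cite{DL25}.

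\paragraph{Standard techniques.}
The individual tools used below are classical. Symmetrization by random signs is routine in probability, and our operator norm bound is the Schur test. Fourier integrals of $e^{\iu tA}Ye^{-\iu tB}$ are familiar from matrix perturbation theory \cite{BDM83}. Lemma~\ref{lem:resolvent} is a very weak form of the local semicircle law, and its proof is the usual derivation of the self-consistent equation; see \cite{Erd10} and \cite[Section 2.4]{AGZ10}. We do not need to solve that equation or prove its stability. Gaussian integration by parts for resolvents, used only for Theorem~\ref{thm:sqrt}, also appears in \cite[Section 2.4]{AGZ10}.

\subsection{Notation}

We write $u(k)$ for the $k$-th coordinate of a vector $u$, $\coord_k$ for the $k$-th standard basis vector, $\bone$ for the all-ones vector, $\delta_{k\ell}$ for the Kronecker delta, $\iu=\sqrt{-1}$ and $a\vee b=\max(a,b)$. The operator norm, Frobenius norm and largest absolute entry of a matrix $M$ are $\|M\|$, $\|M\|_F$ and $\|M\|_\infty$. The resolvent of a real symmetric matrix $W$ is $R_W(z)=(W-z\bI)^{-1}$. It is symmetric and satisfies $\|R_W(z)\|\le1/\Im z$ when $\Im z>0$. The letter $C$ stands for a universal constant whose value may vary, and ``large $n$'' means that $n$ exceeds a universal constant. Equality in law is written $\eqd$.

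\section{Main results}

\subsection{Gaussian Wigner model}

A symmetric matrix has law $\GOE$ if its entries on and above the diagonal are independent centered Gaussians, with variance $2/n$ on the diagonal and $1/n$ elsewhere. The model is
\begin{equation}\label{eq:model}
B_{\pi^*(k),\pi^*(\ell)}=A_{k\ell}+\sigma Z_{k\ell},\qquad 1\le k,\ell\le n,
\end{equation}
where $A,Z\sim\GOE$ are independent, $\sigma\ge0$, and $\pi^*$ is a fixed permutation.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ with the following property. In the model \eqref{eq:model}, suppose that $n$ is large,
\[
0<\eta\le c/\log n\qquad\text{and}\qquad\sigma\le\eta/12.
\]
Then with probability at least $1-n^{-4}$,
\begin{equation}\label{eq:dominance}
\min_k\hX_{k,\pi^*(k)}>\frac1{2\eta^2}>\max_{k,\ell:\,\ell\ne\pi^*(k)}|\hX_{k\ell}|,
\end{equation}
and consequently $\hat\pi=\pi^*$.
\end{theorem}

This contains \cite[Theorem 2.1]{FMWX19a}, which assumes in addition that $\eta\ge n^{-0.1}$.

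\subsection{Proof of Theorem~\ref{thm:main} from two lemmas}\label{sec:outline}

Put $K(x)=\eta^2/(x^2+\eta^2)$. For each pair of vertices $k,\ell$ define
\begin{equation}\label{eq:M}
M^{k\ell}=\sum_{i,j}K(\lambda_i-\mu_j)\,u_i(k)\,v_j(\ell)\;u_iv_j^\top,
\qquad\text{so that}\qquad
\eta^2\hX_{k\ell}=\bone^\top M^{k\ell}\bone .
\end{equation}
The size of $M^{k\ell}$ is governed by how much spectral mass a coordinate vector can place in a window of width $\eta$. We measure this, for any real symmetric $A$, by
\begin{equation}\label{eq:q}
q_\eta(A)=\max_k\,\sup_{x\in\R}\,\sum_iK(\lambda_i-x)\,u_i(k)^2
=\eta\,\max_k\,\sup_{x\in\R}\,\Im R_A(x+\iu\eta)_{kk}.
\end{equation}
The first expression shows that $q_\eta(A)$ is nondecreasing in $\eta$, and that $q_\eta(rA)=q_{\eta/r}(A)\le q_\eta(A)$ for $r\ge1$.

The first lemma is deterministic. The second concerns a single GOE matrix.

\begin{lemma}\label{lem:deterministic}
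Let $A,B$ be real symmetric $n\times n$ matrices, let $\eta>0$, and set $q=q_\eta(A)\vee q_\eta(B)$. Then for all $k,\ell$,
\[
|\Tr M^{k\ell}-\delta_{k\ell}|\le\frac{\|A-B\|}{\eta},
\qquad \|M^{k\ell}\|_F^2\le q,
\qquad \|M^{k\ell}\|\le q .
\]
\end{lemma}

\begin{lemma}\label{lem:resolvent}
Let $W\sim\GOE$ with $n$ large, and let $n^{-1/5}\le h\le1$. With probability at least $1-n^{-5}$, we have $|R_W(x+\iu h)_{kk}|\le20$ for all $k$ and all $x\in\R$. On this event $q_h(W)\le20h$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Relabeling the vertices of $B$ only permutes the columns of $\hX$, so we may take $\pi^*=\id$ and $B=A+\sigma Z$. It suffices to show that $\|\eta^2\hX-\bI\|_\infty<1/2$. Indeed, this gives \eqref{eq:dominance}. Each row of $\hX$ then has its unique maximum on the diagonal, so $\hat\pi=\id$.

Let $s$ be uniform on $\{-1,1\}^n$ and independent of $(A,Z)$, and let $D=\diag(s)$. The matrices $DAD$ and $DBD$ have eigenpairs $(\lambda_i,Du_i)$ and $(\mu_j,Dv_j)$. Since $D\bone=s$,
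\[
\eta^2\hX(DAD,DBD)_{k\ell}=s(k)s(\ell)\cdot s^\top M^{k\ell}s ,
\]
where $M^{k\ell}$ is still built from $(A,B)$. The entries of $A$ and $Z$ on and above the diagonal are independent and symmetrically distributed, so $(DAD,DBD)\eqd(A,B)$. The factor $s(k)s(\ell)$ is a sign, and it equals $1$ when $k=\ell$. Hence
\begin{equation}\label{eq:signs}
\|\eta^2\hX-\bI\|_\infty\eqd\max_{k,\ell}\big|s^\top M^{k\ell}s-\delta_{k\ell}\big| .
\end{equation}

Take $h=c/\log n\ge\eta$, and apply Lemma~\ref{lem:resolvent} to the GOE matrices $A$ and $B/\sqrt{1+\sigma^2}$. By the monotonicity noted after \eqref{eq:q}, with probability at least $1-2n^{-5}$,
\[
q=q_\eta(A)\vee q_\eta(B)\le 20c/\log n .
\]
Condition on such a pair $(A,B)$. Apply the Hanson--Wright inequality (Lemma~\ref{lem:hw}) to $s$ with $t=7\log n$, use the norm bounds of Lemma~\ref{lem:deterministic}, and take a union bound over $k,\ell$. With conditional probability at least $1-n^{-5}$,
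\begin{equation}\label{eq:fluctuation}
\max_{k,\ell}\big|s^\top M^{k\ell}s-\Tr M^{k\ell}\big|
\le C\big(\sqrt{q\log n}+q\log n\big)
\le C\big(\sqrt{20c}+20c\big)<\frac14,
\end{equation}
once $c$ is chosen small enough. Finally, $\|Z\|\le3$ with probability at least $1-n^{-5}$ by Lemma~\ref{lem:norm}. In that case Lemma~\ref{lem:deterministic} gives
\begin{equation}\label{eq:bias}
\max_{k,\ell}\big|\Tr M^{k\ell}-\delta_{k\ell}\big|\le\frac{3\sigma}\eta\le\frac14 .
\end{equation}
Thus the right side of \eqref{eq:signs} is less than $1/2$ with probability at least $1-4n^{-5}\ge1-n^{-4}$.
\end{proof}

\subsection{Larger noise}

The hypothesis on $\sigma$ was used only in \eqref{eq:bias}, which treats $Z$ as an arbitrary matrix of norm at most $3$. Averaging over $Z$ improves the error there from order $\sigma/\eta$ to order $\sigma^2/\eta$. This extension plays no part in the proof of Theorem~\ref{thm:main}.

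\begin{theorem}\label{thm:sqrt}
With the same constant $c$, the conclusion of Theorem~\ref{thm:main} also holds for large $n$ if
\[
n^{-0.1}\le\eta\le c/\log n\qquad\text{and}\qquad\sigma\le\sqrt\eta/10 .
\]
\end{theorem}

In particular, GRAMPA with $\eta=c/\log n$ recovers $\pi^*$ for $\sigma$ up to a constant multiple of $1/\sqrt{\log n}$.

\section{Proofs}

Sections~\ref{sec:deterministic} and~\ref{sec:resolvent} prove the two lemmas and so complete the proof of Theorem~\ref{thm:main}. Section~\ref{sec:sqrt} proves Theorem~\ref{thm:sqrt}.

\subsection{Proof of Lemma~\ref{lem:deterministic}}\label{sec:deterministic}

Abbreviate $K_{ij}=K(\lambda_i-\mu_j)\in[0,1]$.

\paragraph{Trace.}
By \eqref{eq:M}, $\Tr M^{k\ell}$ is the $(k,\ell)$ entry of
\begin{equation}\label{eq:T}
T=\sum_{i,j}K_{ij}\,u_iu_i^\top v_jv_j^\top
=\frac\eta2\int_\R e^{-\eta|t|}\,e^{\iu tA}e^{-\iu tB}\,dt ,
\end{equation}
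where we used $K(x)=\frac\eta2\int_\R e^{-\eta|t|}e^{\iu tx}\,dt$. The matrix $e^{\iu tA}e^{-\iu tB}$ equals $\bI$ at $t=0$, and its derivative $\iu e^{\iu tA}(A-B)e^{-\iu tB}$ has norm $\|A-B\|$. Therefore
\begin{equation}\label{eq:duhamel}
\|e^{\iu tA}e^{-\iu tB}-\bI\|\le|t|\,\|A-B\| .
\end{equation}
The probability density $\frac\eta2e^{-\eta|t|}$ has first absolute moment $1/\eta$, so $\|T-\bI\|_\infty\le\|T-\bI\|\le\|A-B\|/\eta$.

\paragraph{Frobenius norm.}
The matrices $u_iv_j^\top$ are orthonormal and $K_{ij}^2\le K_{ij}$, so
\[
\|M^{k\ell}\|_F^2\le\sum_jv_j(\ell)^2\sum_iK_{ij}u_i(k)^2\le q\sum_jv_j(\ell)^2=q .
\]

\paragraph{Operator norm.}
For unit vectors $x=\sum_ix_iu_i$ and $y=\sum_jy_jv_j$ in $\R^n$, the Cauchy--Schwarz inequality gives
\[
(x^\top M^{k\ell}y)^2
=\Big(\sum_{i,j}K_{ij}u_i(k)v_j(\ell)x_iy_j\Big)^2
\le\Big(\sum_ix_i^2\sum_jK_{ij}v_j(\ell)^2\Big)\Big(\sum_jy_j^2\sum_iK_{ij}u_i(k)^2\Big).
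\]
By \eqref{eq:q}, each factor on the right is at most $q$. \qed

\subsection{Proof of Lemma~\ref{lem:resolvent}}\label{sec:resolvent}

Fix $z=x+\iu h$ with $|x|\le4$, so that $|z|\le5$. Write $R=R_W(z)$ and $m=\frac1n\Tr R$. Given $k$, let $a$ be the $k$-th column of $W$ without its $k$-th entry. Let $R'$ be the resolvent at $z$ of $W$ with row and column $k$ deleted. Listing the index $k$ first, block inversion gives
\[
\frac1{R_{kk}}=W_{kk}-z-a^\top R'a,
\qquad
R-\begin{pmatrix}0&0\\0&R'\end{pmatrix}
=R_{kk}\begin{pmatrix}1\\-R'a\end{pmatrix}\begin{pmatrix}1\\-R'a\end{pmatrix}^{\!\top}.
\]
The matrix in the second identity has rank one and norm at most $2/h$, so $|\Tr R-\Tr R'|\le2/h$. The first identity then gives
\[
\Big|\frac1{R_{kk}}+z+m\Big|\le|W_{kk}|+\Big|a^\top R'a-\frac1n\Tr R'\Big|+\frac2{nh}.
\]
Here $\sqrt n\,a$ is a standard Gaussian vector independent of $R'$, and $\|R'\|\le1/h$, $\|R'\|_F\le\sqrt n/h$. By Lemma~\ref{lem:hw} and the Gaussian tail of $W_{kk}$, the right side is at most $Ch^{-1}\sqrt{(\log n)/n}$ with probability at least $1-2n^{-8}$. Multiply by $|R_{kk}|\le1/h$ and recall that $h\ge n^{-1/5}$. With probability at least $1-2n^{-7}$,
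\begin{equation}\label{eq:self}
|1+(z+m)R_{kk}|\le\frac C{h^2}\sqrt{\frac{\log n}n}\le\frac12\qquad\text{for all }k .
\end{equation}

Averaging over $k$ gives $|1+(z+m)m|\le1/2$. Thus $\zeta=|z+m|$ satisfies
\[
1/2\le\zeta|m|\le\zeta(\zeta+5),
\]
which forces $\zeta\ge1/12$. Returning to \eqref{eq:self}, we get $|R_{kk}|\le3/(2\zeta)\le18$ for all $k$.

Apply this at the $8n+1$ multiples $x$ of $1/n$ in $[-4,4]$. Since $|\partial_xR_{kk}|=|(R^2)_{kk}|\le h^{-2}\le n$, we obtain $|R_{kk}|\le19$ on the whole interval. For $|x|>4$ we have $\|R\|\le1$ as soon as $\|W\|\le3$. By Lemma~\ref{lem:norm}, the total probability of failure is at most $2(8n+1)n^{-7}+2e^{-n/4}\le n^{-5}$. The bound on $q_h(W)$ follows from \eqref{eq:q}. \qed

\subsection{Proof for larger noise}\label{sec:sqrt}

Since \eqref{eq:signs} and \eqref{eq:fluctuation} hold for every $\sigma$, Theorem~\ref{thm:sqrt} follows by using the next lemma in place of \eqref{eq:bias}.

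\begin{lemma}\label{lem:mean}
Let $B=A+\sigma Z$, where $A,Z\sim\GOE$ are independent and $n$ is large. If $n^{-0.1}\le\eta\le1$ and $\sigma\le\sqrt\eta/10$, then the matrix $T$ in \eqref{eq:T} satisfies $\|T-\bI\|_\infty\le1/4$ with probability at least $1-n^{-5}$.
\end{lemma}

\begin{proof}
\emph{The mean.} Conjugating $A$ and $Z$ by a fixed orthogonal matrix preserves their joint law and conjugates $T$. Hence $\E T=\theta\bI$, where
\[
\theta=\frac1n\E\Tr T=\frac1n\sum_i\E\big[\eta\,\Im u_i^\top G_iu_i\big],
\qquad G_i=R_B(\lambda_i+\iu\eta).
\]
Multiply the identity $u_i^\top(B-(\lambda_i+\iu\eta)\bI)=u_i^\top(\sigma Z-\iu\eta\bI)$ on the right by $G_iu_i$ and take real parts. This gives
\begin{equation}\label{eq:real}
1-\eta\,\Im u_i^\top G_iu_i=\sigma\Re u_i^\top ZG_iu_i .
\end{equation}
Condition on $A$, which fixes $\lambda_i$ and $u_i$, and write $G=G_i$. The derivative of $G_{bd}$ with respect to $Z$ in the direction $\coord_a\coord_b^\top+\coord_b\coord_a^\top$ is $-\sigma(G_{ba}G_{bd}+G_{bb}G_{ad})$. Gaussian integration by parts therefore gives, for all indices $a,b,d$,
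\[
\E_Z[Z_{ab}G_{bd}]=-\frac\sigma n\,\E_Z[G_{ba}G_{bd}+G_{bb}G_{ad}].
\]
Summing over $b$, we find $\E_Z[ZG]=-\frac\sigma n\E_Z[G^2+(\Tr G)G]$. Together with \eqref{eq:real} and $\|G\|\le1/\eta$, this yields
\[
|1-\theta|\le\frac{\sigma^2}\eta\Big(\frac1{n\eta}+\E\sup_{x\in\R}\frac1n\big|\Tr R_B(x+\iu\eta)\big|\Big).
\]
Write $B=rW$ with $r=\sqrt{1+\sigma^2}\in[1,\sqrt2]$ and $W\sim\GOE$, so that $R_B(z)=r^{-1}R_W(z/r)$. By Lemma~\ref{lem:resolvent} with $h=\eta/r$, the supremum is at most $20$ with probability at least $1-n^{-5}$. It never exceeds $1/\eta$, so its expectation is at most $21$. Thus $|1-\theta|\le22\sigma^2/\eta\le0.22$.

\emph{Concentration.} Inequality \eqref{eq:duhamel} is equivalent to $\|e^{\iu tA}-e^{\iu tA'}\|\le|t|\,\|A-A'\|$ for real symmetric $A,A'$. By \eqref{eq:T} and $\sigma\le1$, replacing $(A,Z)$ by $(A',Z')$ therefore changes each entry of $T$ by at most
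\[
\big(2\|A-A'\|_F+\|Z-Z'\|_F\big)/\eta .
\]
A GOE matrix is the image of a standard Gaussian vector under $\sqrt{2/n}$ times a linear isometry into the symmetric matrices with the Frobenius norm. So $T_{k\ell}$ is a function of a standard Gaussian vector with Lipschitz constant at most $\sqrt{10/n}/\eta$. By Lemma~\ref{lem:lipschitz},
\[
\p\{\|T-\theta\bI\|_\infty>0.03\}\le2n^2e^{-n\eta^2/C}\le n^{-5}.
\]
Since $0.22+0.03=1/4$, the lemma follows.
\end{proof}

\section{Conclusion}

The exact recovery theorem of Fan, Mao, Wu and Xu follows from three properties of the aligned pair $(A,B)$. Its law is invariant under conjugation by signs. The norm $\|A-B\|$ is a small multiple of $\eta$. Finally, no coordinate vector has spectral mass more than a small multiple of $1/\log n$ in a window of width $\eta$. Neither the Haar distribution of the eigenvectors nor the shape of the limiting spectrum is needed.

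Sign invariance fails for centered sparse Erd\H{o}s--R\'enyi graphs, so this argument does not replace the universality analysis of \cite{FMWX19b}. We also do not know whether the order $1/\sqrt{\log n}$ in Theorem~\ref{thm:sqrt} is optimal for GRAMPA.

\appendix

\section{Concentration inequalities}

We quote three standard results. Theorem~\ref{thm:main} uses only the first two.

\begin{lemma}[Hanson--Wright inequality {\cite[Theorem 1.1]{RV13}}]\label{lem:hw}
Let $\xi\in\R^d$ be standard Gaussian or uniform on $\{-1,1\}^d$, and let $M\in\C^{d\times d}$ be deterministic. For every $t\ge1$, with probability at least $1-e^{-t}$,
\[
|\xi^\top M\xi-\Tr M|\le C\big(\|M\|_F\sqrt t+\|M\|\,t\big).
\]
\end{lemma}

The matrix $M$ need not be symmetric. The complex case follows from the real one by treating the real and imaginary parts separately.

\begin{lemma}[{\cite[Theorem II.11]{DS01}}]\label{lem:norm}
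If $W\sim\GOE$, then $\p\{\|W\|>3\}\le2e^{-n/4}$.
\end{lemma}

\begin{lemma}[Gaussian concentration {\cite[Theorem 5.6]{BLM13}}]\label{lem:lipschitz}
If $g\in\R^d$ is standard Gaussian and $F:\R^d\to\R$ is $L$-Lipschitz, then $\p\{|F(g)-\E F(g)|>t\}\le2e^{-t^2/(2L^2)}$ for all $t>0$.
\end{lemma}

\end{document}
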